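# Local minima of analytic $H^1$-regularized control problems with switching constraints

Claude

*Autonomous unpublished manuscript*

### A finiteness theorem with applications to discretized problems

**Abstract** Discretizing a control problem with a switching constraint on $l$ time steps can produce $2^l$ strict local minimizers. We study how many of them are real. We consider optimal control of ordinary differential equations with $H^1$-regularization, real analytic data, and switching constraints which satisfy MPSC-LICQ. First, we prove that on bounded sets the number of switchings of a stationary control is at most a constant multiple of one plus its Morse index. Second, we deduce that a bounded set contains only finitely many strict local minimizers, and that all its local minimizers together take only finitely many objective values. Both results also hold for either-or-constraints under a linear independence condition, and for time-independent finite unions of polyhedra. Third, we consider coercive problems with a constant diagonal regularizer and constant switching and box constraints on the components of the control. Below any fixed objective level, a local minimizer of a consistent discretization with small mesh size $h$ has depth either $O(\sqrt h)$ or at least a fixed positive number. The deep ones accumulate only at local minimizers of the control problem.

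**Keywords** Discretization · Either-or-constraints · Morse index · Optimal control · Switching constraints

**Mathematics Subject Classification** 49K15 · 49M25 · 49N60 · 90C33

## 1 Introduction

We are concerned with optimal control problems of the form

$$
\begin{aligned}
J(x):=\varphi(y(T))+\int_0^T\Big(\tfrac12\,\dot x\cdot Q(t,x)\dot x+f(t,y,x)\Big)dt&\to\min\\
\dot y=F(t,y,x),\qquad y(0)&=y_0\\
x(t)&\in X(t)\qquad t\in[0,T]
\end{aligned}\tag{OCP}
$$

with controls $x\in H^1(0,T;\mathbb R^n)$ and finite-dimensional states $y$. Throughout, $\varphi,Q,f,F$ are real analytic on the whole space, and $Q$ is symmetric and positive definite. Feasibility includes existence of the state on $[0,T]$. Local optimality refers to the $H^1$-norm. Our main example of $X(t)$ is the solution set of finitely many analytic constraints

$$
g_i(t,x)\le0,\qquad h_j(t,x)=0,\qquad G_k(t,x)H_k(t,x)=0. \tag{1}
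$$

Mehlitz [12] introduced mathematical programs with switching constraints, MPSCs for short, as a foundation for the numerical treatment of such problems, cf. [6]. He proved that the local minimizers of a discretized heating problem are strongly stationary. Relaxation methods [9] and a critical point theory [13] for MPSCs followed. Stationarity conditions in $H^1$ for the related complementarity constraints are derived in [5].

These results do not say what a local minimizer of the discretized problem has to do with the control problem. In Sect. 2, we give an example where the former has $2^l$ local minimizers and the latter has two. Two questions arise. Does (OCP) always have only finitely many local minima? If so, can they be told apart from those created by the grid?

Suppose that (1) satisfies MPSC-LICQ everywhere, and restrict controls and states to a bounded set. We prove the following.

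1. A stationary control of Morse index $k$ consists of at most $C(1+k)$ analytic arcs (Theorem 4.1).
2. There are only finitely many local minimal values and finitely many strict local minimizers (Theorem 6.1).
3. Under assumptions (A1)–(A3) of Sect. 7, which cover the space-discretized problem of [12] with constant bounds, the depths of the discrete local minimizers below a fixed level have a gap. The minimizers above the gap approximate true local minimizers, and each strict one is approximated (Theorem 7.1).

Analyticity is a classical means of limiting the number of switchings. We refer to Sussmann [15,16] for bang-bang controls and piecewise analytic vector fields, to Albrecht and Berg [1] for geodesics along an analytic obstacle, to Ballard [2] for unilateral mechanics, and to Yang [18] for planar semialgebraic sets. Geodesics in polyhedral complexes of piecewise constant curvature are treated in [4, Chapter I.7].

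For counting local minima, a bound for an individual trajectory or for global minimizers is not enough. One bound has to serve all local minimizers. Their neighborhoods of optimality may be arbitrarily small, so only infinitesimal comparisons are available, and first-order conditions do not suffice (Example 4.1). Our main tool is a second-order test which stretches time and control by the same factor. It yields a reverse Poincaré inequality that survives arbitrarily large forces. We combine it with a Noetherian argument as in [15], defect measures as in [11], and a monotonicity formula of Weiss type [17].

After the example, Sect. 3 collects preliminaries. In Sect. 4, we define the index and reduce the first result to a statement about stable arcs, which is proved in Sect. 5. Sections 6 and 7 contain the second and third results. Section 8 lists what remains open.

## 2 A motivating example

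After discretization in space, the heating problem from [12, Section 2] reads

$$
\begin{aligned}
\tfrac12|\mathbf Cy(T)-y_d|^2+\tfrac{\sigma_u}2\|u\|_{H^1}^2+\tfrac{\sigma_v}2\|v\|_{H^1}^2&\to\min\\
\dot y=\mathbf Ay+\mathbf b_uu+\mathbf b_vv,\qquad y(0)&=y_0\\
uv&=0
\end{aligned}\tag{2}
$$

with $\sigma_u,\sigma_v>0$. Bounds $\underline u\le u\le\overline u$ and $\underline v\le v\le\overline v$ may be added, where $\underline u,\underline v<0<\overline u,\overline v$ on $[0,T]$.

Let $h:=T/l$. By a *grid function* we mean a continuous function which is constant on $[0,h]$ and affine on each further interval $[kh,(k+1)h]$. We restrict the controls to grid functions, impose the constraints at the nodes $h,\dots,lh$, and use the implicit Euler scheme. This gives an MPSC of the type studied in [12, Section 6].

**Example 2.1** Take $T=\sigma_u=\sigma_v=\mathbf C=y_d=1$, $y_0=0$, the scalar equation $\dot y=u+v$, and no bounds.

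Assign each node to $u$ or to $v$, and minimize the discrete objective over the resulting subspace. The free nodal values solve linear systems with right-hand side $\rho h(1,\dots,1)^\top$, where $\rho:=1-y(1)$ is positive. The system matrices are principal submatrices of the $H^1$-Gram matrix. They are positive definite with nonpositive off-diagonal entries, so all free values are positive. Near this point, the feasible set therefore equals the chosen subspace. We obtain $2^l$ strict local minimizers, and all of them are strongly stationary by [12, Theorem 6.1].

Now let $(u,v)$ be a local minimizer of (2), and suppose that $\{t\mid(u,v)(t)\ne0\}$ has at least two components. Each belongs to $u$ or to $v$. By convexity, $(u,v)$ minimizes $J$ over the subspace of controls which respect this pattern. Solving the Euler equation on each component shows that the minimum is $1/(2+2g)$. Here, a component of length $\ell$ contributes $\ell-\tanh\ell$ to $g$ if it contains $0$ or $1$, and $\ell-2\tanh(\ell/2)$ otherwise.

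Both functions are strictly convex. Moving a little length from one component to another, in a suitable direction, therefore lowers $J$, which is a contradiction. Thus one control vanishes identically, and the only local minimizers are $(\frac12,0)$ and $(0,\frac12)$.

## 3 Preliminaries

We use the constraints only through the following property.

**Definition 3.1** The mapping $X$ is called *locally polyhedral* if its graph is closed and, near each point $(\bar t,\bar x)$ of the graph,

$$x\in X(t)\iff\Phi(t,x)\in D .$$

Here, $D\subset\mathbb R^n$ is a finite union of convex polyhedral cones, and $\Phi$ is analytic near $(\bar t,\bar x)$ with $\Phi(\bar t,\bar x)=0$ and $\partial_x\Phi(\bar t,\bar x)$ regular.

**Lemma 3.1** *In each of the following situations, $X$ is locally polyhedral.*

1. *$X$ is given by (1), and MPSC-LICQ holds everywhere. That is, at each feasible point the $x$-gradients of those $g_i,h_j,G_k,H_k$ which vanish there are linearly independent.*
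2. *The switching constraints in (1) are replaced by analytic constraints $c_k^1\le0\vee c_k^2\le0$. At each feasible point, the $x$-gradients of the vanishing $g_i,h_j$ and of all $c_k^i$ with $c_k^i=\min\{c_k^1,c_k^2\}=0$ are linearly independent.*
3. *$X$ is a finite union of convex polyhedra which does not depend on $t$.*

*Proof* In the first two cases, complete the listed functions to a coordinate system $\Phi(t,\cdot)$. Locally, feasibility depends only on the signs of these coordinates. In the third case, take $\Phi(t,x):=x-\bar x$. $\square$

The second condition is the one from [12, Theorem 7.1]. Next, we record a uniform Taylor estimate.

**Lemma 3.2** *Let a vector field $Y$ and a vector-valued map $\gamma$ be analytic near a compact set $B$. Then there are $d\ge2$ and $C,h_0>0$ with the following property. Let a trajectory of $Y$ meet $B$ during an interval $I$ of length at most $h_0$, and let $u$ be its composition with $\gamma$. Let $P(t)=\sum_{i\le d}u_i(t-c)^i$ be the Taylor polynomial of $u$ at $c\in I$. Then, for $t\in I$ and $\tau:=|t-c|$,*

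$$\tau^k|u^{(k)}(t)-P^{(k)}(t)|\le C\tau\sum_{i\le d}|u_i|\tau^i,\qquad k=0,1,2 .$$

*Proof* It suffices to treat a scalar $\gamma$ near one point of $B$. The ring of analytic germs is Noetherian, so $Y^{d+1}\gamma=\sum_{i\le d}\alpha_iY^i\gamma$ for some $d$ and analytic $\alpha_i$. By differentiation, such a relation also holds for each larger $d$. Thus $u$ solves a linear differential equation of order $d+1$ with bounded coefficients. Gronwall's lemma gives $|u^{(d+1)}|\le C\sum_{i\le d}|u_i|$ on $I$, and Taylor's formula yields the claim. $\square$

Two nonzero monomials $|u_i|\tau^i$ of different degree agree at exactly one $\tau>0$, which we call a *crossing value*. On an interval which stays a factor $\Theta>1$ away from all crossing values, one monomial exceeds the others by the factor $\Theta$. If its degree is $k$, then

$$u(t)=u_k(t-c)^k+O(\Theta^{-1}+\tau)\,|u_k|\tau^k. \tag{3}$$

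Finally, *definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$. We need the following facts, see [8]. Semialgebraic sets are definable, and so are restrictions of analytic maps to compact boxes. Definability is preserved by Boolean operations, products, and projections. The members of a definable family have a bounded number of connected components, and these are path connected.

## 4 Stationarity and the Morse index

Shifting a kink is not a differentiable operation in $H^1$. We therefore deform the graph of a control.

**Definition 4.1** Let $x$ be feasible for (OCP). A *$k$-parameter deformation* of $x$ is a $C^2$-map $\varepsilon\mapsto(\theta_\varepsilon,\gamma_\varepsilon)$ from a neighborhood of $0\in\mathbb R^k$ to $C^1([0,T])\times H^1(0,T;\mathbb R^n)$ with

$$(\theta_0,\gamma_0)=(\mathrm{id},x),\quad\theta_\varepsilon(0)=0,\quad\theta_\varepsilon(T)=T,\quad\gamma_\varepsilon(s)\in X(\theta_\varepsilon(s)).$$

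We set $x_\varepsilon:=\gamma_\varepsilon\circ\theta_\varepsilon^{-1}$. The control $x$ is called *stationary* if $\varepsilon\mapsto J(x_\varepsilon)$ has vanishing gradient at $0$ for every deformation. Its *Morse index* $\operatorname{ind}x$ is the supremum of all $k\ge0$ for which some $k$-parameter deformation gives a negative definite Hessian at $0$.

The substitution $t=\theta_\varepsilon(s)$ shows that $J(x_\varepsilon)$ is $C^2$ in $\varepsilon$. Since $x_\varepsilon\to x$ in $H^1$, every local minimizer is stationary with index zero.

Let $N(x)\in\mathbb N\cup\{\infty\}$ be the least number of closed intervals into which $[0,T]$ can be divided such that $x$ is analytic on each, including the endpoints. On such an interval, one factor of each switching constraint vanishes identically. Hence $N(x)$ bounds the number of switchings.

**Theorem 4.1** *Let $X$ be locally polyhedral and $R>0$. There is a constant $C$, independent of $y_0$, such that every stationary control of (OCP) with $\|x\|_{H^1}+\|y\|_\infty\le R$ satisfies*

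$$N(x)\le C\,(1+\operatorname{ind}x).$$

The index cannot be omitted.

**Example 4.1** In Example 2.1, alternate between $u$ and $v$ at the times $(2i-1)/(2N)$, $i=1,\dots,N$, and minimize $J$ for this pattern. The Euler equation and the natural boundary conditions hold, and $|\dot x|$ is continuous by symmetry. For any deformation, the inactive component of $\partial_\varepsilon\gamma_\varepsilon|_{\varepsilon=0}$ vanishes on each arc, so both components vanish at the switching times. Integration by parts shows that the first variation is zero. We obtain a bounded sequence of stationary controls with $N$ switchings and infinitely many objective values.

From now on, $x$ is as in Theorem 4.1. Constants depend only on $R$ and on the data other than $y_0$.

Define the adjoint state by $-\dot\lambda=\nabla_yf+(\partial_yF)^\top\lambda$ and $\lambda(T)=\nabla\varphi(y(T))$. Then $z:=(y,\lambda)$ is bounded and solves an analytic equation $\dot z=Z(t,z,x)$. Put $L(t,z,x,v):=\frac12v\cdot Qv+f+\lambda\cdot F$. For $\tilde x$ uniformly close to $x$, Gronwall's lemma gives $\|\tilde y-y\|_\infty\le C\|\tilde x-x\|_{L^1}$. Taylor expansion in $y$ and the adjoint equation then yield

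$$\Big|J(\tilde x)-J(x)-\int_0^T\big(L(t,z,\tilde x,\dot{\tilde x})-L(t,z,x,\dot x)\big)dt\Big|\le\kappa\|\tilde x-x\|_{L^2}^2. \tag{4}$$

Here and below, $z$ belongs to $x$ and is never varied. Since $\|x_\varepsilon-x\|_{L^2}=O(|\varepsilon|)$, the first variation of $\int L$ vanishes along each deformation.

Next, we straighten the constraints. By compactness and equicontinuity, there is a fixed partition of $[0,T]$ such that on each of its intervals the graph of $x$ stays in a compact part of one of finitely many charts $\Phi$. We fix one such interval. Choose a complete simplicial fan in which $D$ is a union of cones, and let $d_1,\dots,d_q$ generate its rays in $D$. Each point of $D$ has unique nonnegative coordinates with respect to the generators of a cone containing it. These coordinates are Lipschitz functions.

We write $x$ again for the coordinate vector of $\Phi(t,x)$. The constraint becomes

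$$x\ge0,\qquad\operatorname{supp}x\in\mathcal K,$$

where $\mathcal K$ is a family of subsets of $\{1,\dots,q\}$ which is closed under taking subsets. The old control is an analytic function of $t$ and the new one. Thus $Z$ stays analytic, (4) persists with a larger $\kappa$, and

$$L=\tfrac12v\cdot Q(t,x)v+L_1(t,x)\cdot v+L_0(t,z,x)$$

with analytic coefficients. The new matrix $Q$ is positive semidefinite. It is positive definite on the coordinate subspace $\mathbb R^\sigma$ for each $\sigma\in\mathcal K$. This suffices because $\dot x(t)\in\mathbb R^{\operatorname{supp}x(t)}$ almost everywhere.

Varying a positive coordinate, and reparametrizing time, we obtain

$$\tfrac d{dt}L_{v_j}=L_{x_j}\ \text{ on }\{x_j>0\},\qquad\tfrac d{dt}\big(\tfrac12\dot x\cdot Q\dot x-L_0\big)=-L_t-L_z\dot z. \tag{5}$$

The last right-hand side is bounded in $L^1$, so $\|\dot x\|_\infty\le C$. On an interval where $\operatorname{supp}x=\sigma$ is constant, $(z,x)$ solves the analytic system

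$$\dot z=Z(t,z,x),\qquad x\in\mathbb R^\sigma,\qquad\tfrac d{dt}L_{v_j}=L_{x_j}\quad(j\in\sigma) \tag{6}$$

with data in a fixed compact set. It is therefore analytic up to the endpoints. A time at which $\operatorname{supp}x$ is not locally constant is called a *switching time*.

**Definition 4.2** An open subinterval $I$ is *unstable* if there are $\delta>0$ and a one-parameter deformation, trivial outside a compact subset of $I$, such that for all small $|\varepsilon|$

$$\int_I\big(L(t,z,x_\varepsilon,\dot x_\varepsilon)-L(t,z,x,\dot x)+\kappa|x_\varepsilon-x|^2\big)dt\le-\delta\varepsilon^2 .$$

Otherwise, $I$ is *stable*.

**Proposition 4.1** *The number of switching times in a stable interval is bounded by a constant.*

*Proof of Theorem 4.1* Let $k:=\operatorname{ind}x$ be finite. Deformations on disjoint intervals can be combined. By (4), there are no $k+1$ disjoint unstable intervals. In particular, each time is the left endpoint of some stable interval, since otherwise there would be infinitely many disjoint unstable ones.

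Starting at the left end $s_0$ of the partition interval, let $(s_i,s_{i+1})$ be the longest stable interval beginning at $s_i$. Each $(s_i,s_{i+2})$ is unstable, so the process stops after at most $2k+2$ steps. Proposition 4.1 completes the proof. $\square$

## 5 Switching times in stable intervals

We prove the following statement by downward induction on $E\in\mathcal K$.

$(\mathrm P_E)$ *The number of switching times is bounded uniformly over all stable intervals on which $x_j>0$ for all $j\in E$.*

Proposition 4.1 is the case $E=\varnothing$. Put $w:=(x_j)_{j\notin E}$. If $E$ is maximal, then $w=0$ and there is nothing to prove. We now assume the statement for all larger members of $\mathcal K$, suppose that $(\mathrm P_E)$ fails, and derive a contradiction.

### 5.1 Selection of times

A compact interval is *complete* if every component of $w$ has a zero in it. A *chain* is a sequence $t_1<\dots<t_m$ such that $w(t_i)\ne0$ and all intervals $[t_i,t_{i+1}]$ are complete.

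**Lemma 5.1** *Possibly after reversing time, there is a sequence of controls with the following data: intervals $[t_0,t_*]$, contained in intervals as in $(\mathrm P_E)$, with $t_*-t_0\to0$; chains $t_1<\dots<t_m$ in $[t_0,t_*]$ with $m\to\infty$; and points $c\in[t_0,t_*]$. With*

$$a(t):=\max_{[t_0,t]}|w|,\qquad\tau(t):=|t-c|,$$

*we have $|w(t_i)|=a(t_i)$ for all $i$, and one of the following holds:*

(I) *$c<t_1$ and $\min_i\tau(t_{i+1})/\tau(t_i)\to\infty$;*

(II) *$c>t_m$ and $\min_i\tau(t_i)/\tau(t_{i+1})\to\infty$.*

*Proof* Suppose that all chains have at most $m$ points. Then $\{w\ne0\}$ has at most $m$ components. In a compact part of a component, repeatedly cut off the shortest complete initial interval. This gives at most $m$ pieces, and in the interior of each piece some $w_j$ is positive. The induction hypothesis then yields $(\mathrm P_E)$. Hence arbitrarily long chains exist. By the pigeonhole principle, they exist in arbitrarily short intervals.

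Call the intervals between consecutive chain points *blocks*. Select a block with the largest maximum of $|w|$, keep the side of it which has more blocks, and repeat. The number of selected blocks tends to infinity. After reversing time if necessary, so does the number of those to the right of the last selected block. Let $t_0$ be the left endpoint of that last block. In each selected block to its right, a maximum point of $|w|$ satisfies $|w|=a$. Taking every second one gives a chain.

Now bisect the convex hull of this chain, keep the points in the more populated half, and repeat while two points remain. This gives nested sets with diameters $d_{i+1}\le d_i/2$. Let $c$ belong to the last set. The $i$th set has a point whose distance from $c$ lies in $[d_i/2,d_i]$. At least half of these points lie on one side of $c$. Thinning them out gives (I) or (II). $\square$

We suppress the sequence index. Limits and $o(1)$ refer to this sequence, and we pass to subsequences freely. By completeness and the Lipschitz bound, $w\to0$ uniformly. We may assume that $Q(t,x(t))$ converges uniformly to a constant matrix $Q^0$.

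We call $[t_1,t_m]$ the *range*. To *shorten* the chain means to pass to a consecutive part whose length still tends to infinity, and then to discard its first and last point. By (I) or (II), an estimate which is uniform on the old range then holds at all times whose value of $\tau$ is within a fixed factor of the new range. We shorten in this way after each uniform estimate below.

### 5.2 A reference trajectory

Let $(z^*,x^*)$ solve (6) for $\sigma=E$, and put

$$\xi:=x-x^*,\qquad\zeta:=z-z^*,\qquad\pi:=Q(t,x)\dot\xi .$$

We choose the initial values such that $\zeta$, $\xi_E$, and $\pi_E$ vanish at $t_0$. This is possible because $(Q\dot x)_E$ is continuous by (5). The components of $\xi$ outside $E$ form $w$.

Up to a function of $t$ and a total derivative, $L(t,z,x^*+\xi,\dot x^*+v)$ equals

$$\tfrac12v\cdot Q(t,x^*+\xi)v-p(t)\cdot\xi+B_1(t,\xi)\cdot v+B_0(t,\zeta,\xi). \tag{7}$$

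Here, $B_1$ vanishes at $\xi=0$, and $B_0$ vanishes to second order at $(\zeta,\xi)=0$. Their derivatives of any fixed order are uniformly bounded. The *force* $p:=\frac d{dt}L_v-L_x$ is evaluated along $(z^*,x^*)$, so $p_E=0$.

Since $x_E>0$, reparametrizing $\xi$ alone is a feasible deformation. Stationarity therefore gives

$$
\begin{aligned}
\dot\pi_j&=-p_j+(M\dot\xi)_j+O(|\zeta|+|\xi|+|\dot\xi|^2)\qquad\text{on }\{x_j>0\},\\
\tfrac12\tfrac d{dt}(\dot\xi\cdot\pi)&=-p\cdot\dot\xi+O\big((|\zeta|+|\xi|+|\dot\xi|)|\dot\xi|\big),
\end{aligned}\tag{8}
$$

where $M$ is a bounded and uniformly Lipschitz matrix function of $t$. The product $\xi_j\pi_j$ is uniformly Lipschitz on the components of $\{x_j>0\}$, and it tends to zero at zeros of $x_j$. Hence it is Lipschitz throughout. Consequently, the first equation may be tested with smooth multiples of $\xi_j$ on the whole interval.

**Lemma 5.2** *We have $|\xi|+|\zeta|+|\pi_E|\le Ca$.*

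*Proof* Let $a_1(t):=\max_{[t_0,t]}|\xi|$. Gronwall's lemma gives $|\zeta|\le Ca_1$. The functions $\pi_j$ are bounded, and so are the $\dot\pi_j$ on $\{x_j>0\}$. Integrating $\frac d{dt}(\xi\cdot\pi)$ thus gives $\int_{t_0}^t|\dot\xi|^2\le Ca_1$.

Integrate (8) for $j\in E$, treating $M\dot\xi$ by parts. This gives $|\pi_E|\le Ca_1$. Finally, $\dot\xi_E=Q_{EE}^{-1}(\pi_E-Q_{EE^c}\dot w)$, and another integration by parts shows $a_1\le Ca+C(t-t_0)a_1$. The last term can be absorbed. $\square$

Apply Lemma 3.2 to each $p_j$ at $c$. Consider the crossing values of all resulting monomials, including pairs which come from different $j$. Their number is bounded, so we can shorten the chain to avoid them. On the range, we then have

$$p_j=(1+o(1))\,c_j\tau^{k_j-2},\qquad\tau|\dot p_j|+\tau^2|\ddot p_j|\le C|p_j|. \tag{9}$$

The integers $k_j\ge2$ and the signs of the $c_j$, possibly zero, are fixed along the sequence. Put $\Gamma_j:=|c_j|\tau^{k_j}$. We may assume that the quotient of any two nonzero $\Gamma_j$ converges uniformly to a constant in $[0,\infty]$. This constant is finite and positive only if the exponents agree.

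Choose a set $\mathcal S$ of maximal cardinality such that, after some shortening, $a/\Gamma_j\to0$ uniformly for all $j\in\mathcal S$. These are the forces which are large compared with the size of $w$. Let $\Gamma$ be an asymptotically largest one of the remaining $\Gamma_j$, with $\Gamma:=0$ if there is none. Maximality gives $\Gamma/\Gamma_j\to0$ for $j\in\mathcal S$.

### 5.3 Compactness

Given times $\bar t$ and numbers $\ell\ne0$, $A>0$ with $\ell,A\to0$, we substitute $t=\bar t+\ell s$. We divide $\xi,\zeta,w,a$ by $A$, multiply $\pi$ by $\ell/A$, and multiply $p$ by $\ell^2/A$. Such a rescaling is *admissible* on an open interval $I$ if, locally uniformly on $I$, the rescaled functions satisfy:

- $a$ is bounded;
- $p_j$ is bounded in $C^2$ for $j\notin\mathcal S$;
- $|p_j|\to\infty$ and $|p_j'|+|p_j''|\le C|p_j|$ for $j\in\mathcal S$.

Let $S$ be the Schur complement of $Q^0_{EE}$ in $Q^0$, and put $\|w\|^2:=w\cdot Sw$. Fix $\mu\ge1$ such that $\mu^{-1}|w|\le\|w\|\le\mu|w|$ whenever $E\cup\operatorname{supp}w\in\mathcal K$.

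The next lemma shows that the large forces leave no trace in the limit. This is where stability is used.

**Lemma 5.3** *For an admissible rescaling, a subsequence of $w$ converges strongly in $H^1_{\rm loc}(I)$ to some $\bar w$. Let $\bar p_j:=\lim p_j$ for $j\notin\mathcal S$ and $\bar p_j:=0$ for $j\in\mathcal S$. Then*

$$(S\bar w')_j'=-\bar p_j\ \text{ on }\{\bar w_j>0\},\qquad\tfrac12(\|\bar w'\|^2)'=-\bar p\cdot\bar w',\qquad\tfrac12(\|\bar w\|^2)''=\|\bar w'\|^2-\bar p\cdot\bar w. \tag{10}$$

*Proof* We work on a compact part of $I$. After multiplication by $\ell^2/A^2$, the Lagrangian (7) is $\frac12v\cdot Q^0v-p\cdot\xi$ plus a quadratic polynomial in $v$. The coefficients of this polynomial tend to zero in $C^2$ on bounded sets of $(s,\zeta,\xi)$, and only its constant term depends on $\zeta$. By Lemma 5.2 and the equation for $z$, the functions $\xi,\zeta,\zeta'$ are bounded, $|\zeta''|\le C(1+|\xi'|)$, and $\pi_E\to0$. Equations (8) become

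$$\pi_j'=-p_j+o(1)(1+|\xi'|),\qquad\tfrac12(\xi'\cdot\pi)'=-p\cdot\xi'+o(1)(1+|\xi'|^2), \tag{11}$$

the first on $\{x_j>0\}$. Moreover, $\pi=Q^0\xi'+o(1)|\xi'|$. Put $P:=\sum_{j\in\mathcal S}|p_j|\xi_j$ and $I_\delta:=(s_0-\delta,s_0+\delta)$ for $\delta\le1$. Testing (11) with a cutoff multiple of $\xi_j$ gives

$$\int_{I_{2\delta}}P\le C\delta^{-1}+C\int_{I_{3\delta}}|\xi'|^2. \tag{12}$$

*Step 1: the second variation.* Fix $\beta_0\in C_c^\infty(-2,2)$ with $\beta_0(s)=s$ on $[-1,1]$. Put $\beta(s):=\delta\beta_0((s-s_0)/\delta)$ and $\phi:=\beta'$. Let $\eta$ be an affine function such that $\eta_j\not\equiv0$ only for indices $j\notin\mathcal S$ with $x_j>0$ on $I_{2\delta}$. Define

$$\xi_\varepsilon(s+\varepsilon\beta(s)):=\xi(s)+\varepsilon V(s),\qquad V:=\phi\,(\xi-\eta)+\beta\eta' .$$

For small $\varepsilon$, this deformation preserves the support of $x$, so it is feasible. We have $V'-\phi\xi'=\phi'(\xi-\eta)$. The main part of its action is

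$$\int\frac{(\xi'+\varepsilon V')\cdot Q^0(\xi'+\varepsilon V')}{2(1+\varepsilon\phi)}-(1+\varepsilon\phi)\,p(s+\varepsilon\beta)\cdot(\xi+\varepsilon V)\,ds .$$

The coefficient of $\varepsilon^2$ in the integrand is

$$\tfrac12\phi'^2(\xi-\eta)\cdot Q^0(\xi-\eta)-\phi^2p\cdot(\xi-\eta)-\beta\big[\phi\,p\cdot\eta'+p'\cdot(V+\phi\xi)+\tfrac12\beta\,p''\cdot\xi\big].$$

The bracket is $O(1+P)$, and $|\beta|\le C\delta$. The rest of the Lagrangian and the $\kappa$-term contribute $o(1)\int_{I_{2\delta}}(\delta^{-2}+|\xi'|^2)$, uniformly in $s_0$ and $\delta$. The first variation vanishes, so stability makes the total coefficient nonnegative. This bounds $\int\phi^2p\cdot(\xi-\eta)$ from above.

On the other hand, test (11) with $\phi^2(\xi-\eta)$ and use that $Q^0\eta'$ is constant. Up to an error of the same form,

$$\int\phi^2p\cdot(\xi-\eta)=\int\big(\phi^2(\xi'-\eta')+2\phi\phi'(\xi-\eta)\big)\cdot Q^0(\xi'-\eta').$$

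Since $\xi'-\eta'\in\mathbb R^{\operatorname{supp}x}$, Young's inequality yields

$$\int_{I_\delta}|\xi'-\eta'|^2\le\frac C{\delta^2}\int_{I_{2\delta}}|\xi-\eta|^2+C\delta\int_{I_{2\delta}}(1+P)+o(1)\int_{I_{2\delta}}(\delta^{-2}+|\xi'|^2). \tag{13}$$

The constants may depend on $\eta$.

*Step 2: a uniform bound.* For $\eta=0$, (12) and (13) give

$$\int_{I_\delta}|\xi'|^2\le C\delta^{-1}+(C\delta+o(1))\int_{I_{3\delta}}|\xi'|^2 .$$

We absorb the last term as in [14]. Take an interval $I'$ so short that the factor $C\delta+o(1)$ is eventually at most $1/24$. Let $\Lambda<\infty$ be the supremum of $\delta\int_{I_\delta}|\xi'|^2$ over all $I_{6\delta}\subset I'$. Dividing $I_\delta$ into six equal parts gives $\Lambda\le36C+\Lambda/2$.

Hence $\xi$ is bounded in $H^1_{\rm loc}$, and $P$ is bounded in $L^1_{\rm loc}$. Along a subsequence, $\xi\to\bar\xi$ weakly and locally uniformly, with $\bar\xi_j=0$ for $j\in\mathcal S$. Moreover, $|\xi'-\bar\xi'|^2ds$ and $P\,ds$ converge weakly to Radon measures $\omega$ and $\nu$.

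*Step 3: $\omega=0$.* Fix $s_0$, and let $\eta$ be supported in $E\cup\operatorname{supp}\bar w(s_0)$. For small $\delta$, (13) applies, and in the limit

$$\omega(I_\delta)\le\frac C{\delta^2}\int_{I_{2\delta}}|\bar\xi-\eta|^2+C\delta\big(\delta+\nu(\overline{I_{2\delta}})\big).$$

The choice $\eta\equiv\bar\xi(s_0)$ gives $\omega(I_\delta)\le C\int_{I_{2\delta}}(1+|\bar\xi'|^2)$. At almost every point with respect to the singular part of $\omega$, this integral is $o(\omega(I_{2\delta}))$ as $\delta\downarrow0$. Iteration then gives $\omega(I_\delta)=o(\delta)$, whereas $\omega(I_\delta)/\delta\to\infty$ at such points. Thus $\omega$ is absolutely continuous.

For Lebesgue almost every $s_0$, the function $\bar\xi$ is differentiable at $s_0$ and $\nu(\{s_0\})=0$. Since $\bar w\ge0$, the tangent line of $\bar\xi$ is an allowed choice of $\eta$. It gives $\omega(I_\delta)=o(\delta)$. Hence $\omega=0$, and the convergence is strong.

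*Step 4: the limit equations.* For $j\in\mathcal S$, we now have $\xi_j\to0$ in $H^1_{\rm loc}$. Testing (11) with cutoff multiples of $\xi_j$ shows $P\to0$ in $L^1_{\rm loc}$. Consequently, $p_j\xi_j'=(p_j\xi_j)'-p_j'\xi_j\to0$ in distributions for these $j$. We can therefore pass to the limit in (11) and in the resulting equation for $(\xi\cdot\pi)'$. Finally, $\pi_E\to0$ gives $Q^0\bar\xi'=(0,S\bar w')$, and (10) follows. $\square$

We call a limit *free* if $\bar p=0$. Then the speed $v:=\|\bar w'\|$ is constant, and $\|\bar w\|^2$ is a polynomial of the form $v^2s^2+\alpha_1s+\alpha_0$. A free limit which is bounded on a half-line is thus constant. On $(0,\infty)$, the Cauchy–Schwarz inequality gives $|\alpha_1|\le2v\sqrt{\alpha_0}$, that is,

$$\big|\,\|\bar w(s)\|-vs\,\big|\le\|\bar w(0+)\|. \tag{14}$$

### 5.4 Growth estimates

**Lemma 5.4** *On the range, $a(t+\tau(t)/8)\le C\,(a(t)+\Gamma(t))$.*

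*Proof* Suppose not. Rescale with $\ell=\tau(t)/8$ and $A=a(t)+\Gamma(t)$, such that $t$ becomes $1$. Then $a(1)\le1$ and $a(2)\to\infty$. On $[0,4]$, the forces outside $\mathcal S$ are bounded in $C^2$, and $|p_j|/a(4)\to\infty$ for $j\in\mathcal S$.

Put $s_0:=4$ and $A_i:=4^{-i}a(4)$. As long as $A_i>1$, let $s_i\in(1,4)$ be the first time at which $|w|=A_i$, and put $\ell_i:=s_{i-1}-s_i$. Call $i$ *good* if $s_{i-1}\ge2$ and $\ell_i\ge2^{-i}$. For good $i$, we have $A_i\ge a(2)/4\to\infty$ and $A_i/\ell_i^2\le a(4)$. Hence the further rescaling at $s_i$ with parameters $\ell_i,A_i$ is admissible on the interval corresponding to $(0,s_{i-1})$. Its limit is free, and $|\bar w(0)|=1$.

If $\ell_i$ stayed away from zero, then $\bar w$ would vanish on the interval corresponding to $(0,1)$. This is impossible because $\|\bar w\|^2$ is a polynomial. Thus $\ell_i\to0$ uniformly over good $i$. The limit is then bounded on $(-\infty,1)$, so it is constant. As $|w(s_{i+1})|=A_i/4$, we eventually have $\ell_{i+1}\ge2\ell_i$ for all good $i$.

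The lengths $\ell_i$ with $s_{i-1}\ge3$ add up to more than $1$, so one of these indices is good. From this index on, all indices are good until $s_i<2$. Their lengths grow geometrically and add up to more than $1$, although the largest tends to zero. This is a contradiction. $\square$

From now on, we regard $w$, $a$, and $\Gamma$ as functions of $\tau$. By iterating Lemma 5.4, the rescaling

$$s\mapsto\frac{w(s\tau)}{a(\tau)+\Gamma(\tau)} \tag{15}$$

is admissible on $(0,\infty)$ for every choice of $\tau$ in the range. Its limits satisfy $|\bar w|\le1$ on $(0,1]$ in case (I), and on $[1,\infty)$ in case (II). Put $\Theta_0:=10\mu^4$.

**Lemma 5.5** *After shortening, $\Gamma/a\to0$ uniformly on the range.*

*Proof* We may assume that $\Gamma$ is a positive multiple of $\tau^k$ with $k\ge2$. Put $\rho:=a/\Gamma$. We first claim that

$$\rho(\tau')\le C(1+\rho(\tau))\qquad\text{for }\tau\le\tau'. \tag{16}$$

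In case (II), $\rho$ is decreasing. In case (I), the limit of (15) is free whenever $\rho(\tau)\to\infty$. Then (14) gives $|\bar w(s)|\le3\mu^2s$ for $s\ge1$. Hence $\rho(\Theta_0\tau)\le\rho(\tau)$ as soon as $\rho(\tau)$ exceeds a fixed constant. Together with Lemma 5.4, this proves (16).

If $\rho\to\infty$ at the middle point of the chain, then (16) proves the lemma on one half of the chain. Otherwise, $\rho$ is bounded on the other half, to which we pass. In case (II), a further shortening gives $\rho\to0$, which contradicts the maximality of $\mathcal S$.

In case (I), consider $u:=w/\Gamma$ as a function of $r:=\log\tau$. By Lemma 5.3, its translates have strong limits $\bar u$. The function $\bar w(s)=s^k\bar u(\log s)$ satisfies (10) with $\bar p(s)=s^{k-2}\bar c$, where the vector $\bar c$ does not depend on the translates. Put

$$\mathcal W[u]:=\tfrac12\|\partial_ru\|^2+\tfrac12k(k-1)\|u\|^2+\bar c\cdot u .$$

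With $g:=k\bar u+\partial_r\bar u$, the last two identities in (10) read

$$\tfrac12\partial_r\|g\|^2=-(k-1)\|g\|^2-\bar c\cdot g,\qquad\partial_r(\bar u\cdot Sg)=\|g\|^2-(2k-1)\,\bar u\cdot Sg-\bar c\cdot\bar u .$$

They imply

$$\partial_r\mathcal W[\bar u]=-(2k-1)\|\partial_r\bar u\|^2 .$$

If $\mathcal W[\bar u]$ is constant on an interval, then $\bar u$ equals a constant $e$ there. By (10), $k(k-1)(Se)_j=-\bar c_j$ for $j\in\operatorname{supp}e$. There is at most one such *equilibrium* for each support.

Put $\Psi(r):=\int_r^{r+1}\mathcal W[u]$. This function is uniformly bounded, and all limits of its translates are nonincreasing. We claim that $\sup_{r_1<r_2}(\Psi(r_2)-\Psi(r_1))\to0$. Otherwise, choose a level strictly between $\lim\Psi(r_1)$ and $\lim\Psi(r_2)$ which is not the value of $\mathcal W$ at an equilibrium. Translate to the last time before $r_2$ at which $\Psi$ has this level. Since the limit is nonincreasing, $r_2$ moves to infinity, and the limit is constant on $[0,\infty)$. This contradicts the choice of the level.

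Divide the chain into about $\sqrt m$ consecutive parts of equal length. By boundedness and the claim, the oscillation of $\Psi$ tends to zero on one of them. There, all limits $\bar u$ are equilibria. As these are finitely many and $u$ is continuous, $u$ converges uniformly to a single equilibrium $e$.

If $e\ne0$, some $w_j$ is positive on the whole range, which contradicts completeness. If $e=0$, then $a/\Gamma\to0$, because $a=|w|$ at the first chain point and $\Gamma$ increases. This contradicts the maximality of $\mathcal S$. $\square$

### 5.5 Proof of Proposition 4.1

By Lemma 5.5, we may normalize (15) by $a(\tau)$, and all its limits are free. It remains to exclude that $w$ drifts slowly over very many scales. Here we use the induction hypothesis again.

**Lemma 5.6** *Let $k\in\{0,1\}$. Consider compact subintervals of the range on which $w\ne0$ and in whose interior some $w_j$ is positive. Suppose that*

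$$w(s\tau)=s^kw(\tau)+o(|w(\tau)|)$$

*uniformly for $\tau$ in these subintervals and locally uniformly in $s>0$. Then the same relation holds uniformly over all $\tau$ and $s\tau$ in these subintervals.*

*Proof* By the induction hypothesis, each subinterval consists of boundedly many arcs which solve systems of type (6). Continue each arc to $c$ and apply Lemma 3.2 to its component $w$. Fix a large $\Theta$, and cut out the points within a factor $\Theta$ of a crossing value. The total number of pieces is bounded independently of $\Theta$.

On the removed pieces, and on pieces where $\tau$ varies by at most a factor $2$, the relative change of $\tau^{-k}w$ is $o(1)$ by assumption. On every other piece, (3) holds, and comparing $\tau$ with $2\tau$ shows that the dominant degree is $k$. The relative change there is $O(\Theta^{-1})+o(1)$. Letting $\Theta\to\infty$ proves the claim. $\square$

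Let $t'$ be the first time after $t_1$ at which $|w-w(t_1)|=|w(t_1)|/(2\sqrt q)$. The component which is largest at $t_1$ stays positive on $[t_1,t']$. Hence $t'<t_2$, and $|w|$ is comparable to $a$ on $[t_1,t']$. By Lemma 5.6 with $k=0$, some limit of (15) at points of this interval is not constant. In case (II), this is impossible, since all limits are bounded on $[1,\infty)$.

In case (I), this limit has positive speed. By (14) for large $s$, the inequality

$$a(\Theta_0\tau)\ge3\mu^2a(\tau) \tag{17}$$

holds at some $\tau_0$ with $\tau(t_1)\le\tau_0\le C\tau(t_2)$.

This inequality propagates. Take any points at which (17) holds, and let $\bar w$ and $\bar a$ be the corresponding limits. By (14), $3\mu^2\le\bar a(\Theta_0)\le\mu(v\Theta_0+\mu)$, so $v\Theta_0\ge2\mu$. Therefore

$$\frac{\bar a(\Theta_0^2)}{\bar a(\Theta_0)}\ge\frac{v\Theta_0^2-\mu}{\mu^2(v\Theta_0+\mu)}\ge\frac{\Theta_0}{3\mu^2}>3\mu^2 .$$

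Thus, far enough along the sequence, (17) holds at all points $\Theta_0^i\tau_0$, $i\ge0$, of the range.

Now take any limit of (15) at points of $[t_3,t_4]$. By (17), it satisfies $\bar w(0+)=0$ and $\max_{(0,1]}|\bar w|=1$. By (14), $\|\bar w(s)\|=vs$. Hence $\|\bar w'-\bar w/s\|=0$, and $\bar w(s)=se$ for a unit vector $e$.

In particular, $w\ne0$ on $[t_3,t_4]$. Consider the component of $w$ which is largest at $t_3$. Lemma 5.6 with $k=1$ applies between $t_3$ and the first zero of this component. It shows that $w/|w|$ changes by $o(1)$ there, although one of its components drops from at least $q^{-1/2}$ to zero. This contradiction proves $(\mathrm P_E)$ and Proposition 4.1. $\square$

## 6 Finiteness of the local minima

**Theorem 6.1** *Let $X$ be locally polyhedral and $R>0$. There is an integer $M$, independent of $y_0$, with the following property. The local minimizers of (OCP) with $\|x\|_{H^1}+\|y\|_\infty\le R$ are covered by at most $M$ path connected sets of feasible controls, on each of which $J$ is constant. In particular, they take at most $M$ objective values, and at most $M$ of them are strict.*

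*Proof* For each chart and each system (6), take a compact box containing all initial data which occur in Sect. 4. Fix $h_1>0$ such that all these flows are analytic near the boxes, and stay in their charts, for times up to $h_1$.

Local minimizers have index zero. By the proof of Theorem 4.1, each is a concatenation of a fixed number of such flow segments of length at most $h_1$. Segments of length zero are allowed.

Describe a concatenation by a parameter $\alpha$ which lists the chart, system, initial data, and length of each segment. Let $\mathcal F(y_0)$ be the set of parameters for which the segments tile $[0,T]$, control and state are continuous, $y(0)=y_0$, and the chart coordinates are nonnegative along each segment. These sets form a definable family. Each $\alpha\in\mathcal F(y_0)$ gives a feasible control $x_\alpha$.

The map $\alpha\mapsto x_\alpha$ is continuous into $H^1$, because the derivatives are bounded and converge almost everywhere along convergent parameter sequences. The function $\alpha\mapsto J(x_\alpha)$ is continuous and definable, since the cost of a segment depends analytically on its data.

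Hence the sets of local minimizers of this function on $\mathcal F(y_0)$ form a definable family as well. They contain the parameters of all local minimizers in the theorem. They have at most $M$ connected components, each path connected. A function on a second countable space has only countably many local minimal values, so $J(x_\alpha)$ is constant on each component. The images of the components are the required sets. Finally, a path with constant objective value which starts at a strict local minimizer is constant. $\square$

By Lemma 3.1, Theorems 4.1 and 6.1 apply to switching constraints under MPSC-LICQ and to either-or-constraints under the linear independence condition stated there. They apply without any constraint qualification to time-independent affine switching, complementarity, or cardinality constraints. For the motivating problem, the restriction to bounded sets can be dropped.

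**Corollary 6.1** *Problem (2), without bounds or with bounds that are analytic on $[0,T]$, has finitely many local minimal values and finitely many strict local minimizers. These numbers, and the number of switchings of every local minimizer, are bounded uniformly for $(y_0,y_d)$ in a bounded set.*

*Proof* At a feasible point, at most one vanishing constraint function involves $u$, and at most one involves $v$. Thus MPSC-LICQ holds. The segment from $0$ to a local minimizer $x$ is feasible and $J$ is convex, so $J(x)\le J(0)$. This bounds $x$ and $y$. Append $y_d$ to the state as a constant, and apply Theorems 4.1 and 6.1. $\square$

## 7 Local minimizers of discretized problems

We return to the original coordinates. Let $\mathcal X$ be the feasible set of (OCP), and let $\mathcal X_h$ be the set of grid functions whose nodal values lie in $X$. Let $J_h$ be a continuous function on $\mathcal X_h$. We make the following assumptions.

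(A1) $Q$ is constant and diagonal, and $X$ is a constant finite union of convex polyhedra. With $x$, the set $X$ contains every vector whose components lie between $0$ and those of $x$.

(A2) Every $x\in H^1$ has a state, and bounded sets of controls have bounded states. Each sublevel set of $J$ on $\mathcal X$ and of $J_h$ on $\mathcal X_h$ is bounded in $H^1$, uniformly in $h$.

(A3) On bounded subsets of $\mathcal X_h$, we have $|J_h-J|\le C\sqrt h$ with $C$ independent of $h$.

For small $h$, these assumptions hold for (2) with constant bounds or none, discretized as in Sect. 2.

**Definition 7.1** The *depth* of $x_h\in\mathcal X_h$ is the infimum of all $\delta\ge0$ such that some path in $\mathcal X_h$ leads from $x_h$ to a point of smaller objective value while $J_h\le J_h(x_h)+\delta$. It is $\infty$ if no such path exists.

A point of positive depth is a local minimizer, because $\mathcal X_h$ is locally path connected.

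**Theorem 7.1** *Assume (A1)–(A3) and fix $c_0\in\mathbb R$. There are $C,\delta_0,h_0>0$ and an integer $M$ such that the following holds for $h\le h_0$. Call $x_h\in\mathcal X_h$ deep if $J_h(x_h)\le c_0$ and its depth exceeds $C\sqrt h$.*

1. *Every deep point has depth at least $\delta_0$.*
2. *The deep points take at most $M$ objective values.*
3. *Every sequence of deep points with $h\to0$ has a subsequence which converges in $H^1$ to a local minimizer of (OCP).*
4. *Every strict local minimizer $x$ of (OCP) with $J(x)<c_0$ is an $H^1$-limit of deep points.*

We compare sublevel sets as in the stability theory of persistence diagrams [7]. The fourth assertion follows the pattern of [10], see also [3]. The first two rest on Theorem 6.1.

*Proof* Write $J=J_1+J_2$ with $J_1(x):=\frac12\int\dot x\cdot Q\dot x$. On bounded sets, $J_2$ is Lipschitz in the maximum norm. Hence $J$ is weakly lower semicontinuous, and weak convergence together with convergence of $J$ implies strong convergence. Below, components are path components.

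*Step 1: components of sublevel sets.* Define $\mathcal T_\delta$ by $(\mathcal T_\delta x)_i:=\operatorname{sgn}(x_i)\max\{|x_i|-\delta,0\}$. This map is continuous in $H^1$ and does not increase $J_1$. By (A1), if $x\in X$ and $|x-x'|_\infty\le\delta$, the segment from $x$ to $\mathcal T_\delta x'$ lies in $X$.

Two feasible controls $x,x'$ at uniform distance $\delta$ are therefore joined through $\mathcal T_\delta x$ by a feasible path on which $J\le\max\{J(x),J(x')\}+C\delta$. So each component of $\{J<c\}$ is open in $\mathcal X$. It also contains the weak limit of any of its sequences with $\limsup J<c$. In particular, $J$ attains its minimum over the component at a local minimizer of (OCP).

By Theorem 6.1, there are $x^1,\dots,x^M\in\mathcal X$ such that, for $c\le c_0+2$, the minimum over each component of $\{J<c\}$ is attained at some $x^i$. Let $c_{ik}$ be the infimum of all $c$ for which $x^i$ and $x^k$ lie in one component of $\{J<c\}$. Then $c_{ik}\ge c_{ii}=J(x^i)$. Choose $\delta_0\in(0,\frac12)$ such that distinct numbers among the $c_{ik}$ differ by more than $2\delta_0$.

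*Step 2: passing between the two problems.* Let $\mathcal I_h\colon\mathcal X\to\mathcal X_h$ be nodal interpolation, which does not increase $J_1$. On the sublevel sets at level $c_0+2$, the oscillation of a control over a grid cell is at most $C_1\sqrt h$. On these sets, $\mathcal R_h:=\mathcal T_{C_1\sqrt h}$ maps $\mathcal X_h$ to $\mathcal X$. For a sufficiently large multiple $\epsilon$ of $\sqrt h$, we obtain

$$J_h(\mathcal I_hx)<J(x)+\epsilon,\qquad J(\mathcal R_hx_h)<J_h(x_h)+\epsilon .$$

The segments from $x$ to $\mathcal R_h\mathcal I_hx$ and from $x_h$ to $\mathcal I_h\mathcal R_hx_h$ are feasible for the respective problems. By convexity of $J_1$, the objective rises by less than $2\epsilon$ along them. We define $C$ by $C\sqrt h=2\epsilon$ and require $2\epsilon\le\delta_0$.

*Step 3: the first three assertions.* Let $x_h$ be deep, and put $b:=J_h(x_h)$. Let $K$ be the component of $\{J<b+\epsilon\}$ containing $\mathcal R_hx_h$, and let $x^i$ minimize $J$ on $K$. By Step 2, $x_h$ is joined to every point of $\mathcal I_h(K)$ below the level $b+2\epsilon$. As $x_h$ is deep, $J_h(\mathcal I_hx^i)\ge b$. Hence $|c_{ii}-b|<\epsilon$.

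Let $K^*\supset K$ be the component of $\{J<c_{ii}+2\delta_0\}$ containing $x^i$. Any component of $\{J<b+\epsilon\}$ inside $K^*$ contains some $x^k$. The choice of $\delta_0$ forces $c_{ik}=c_{ii}<b+\epsilon$. Therefore

$$K^*\cap\{J<b+\epsilon\}=K. \tag{18}$$

Suppose that a path with $J_h\le b+\delta_0$ leads from $x_h$ to a point $x_h'$ of smaller value. Its image under $\mathcal R_h$ lies in $K^*$, so $\mathcal R_hx_h'\in K$ by (18). Then $x_h$ and $x_h'$ are joined below $b+2\epsilon$, which contradicts the depth of $x_h$. This proves the first assertion.

Two deep points with the same index $i$ and values $b\le b'$ are joined through $\mathcal I_hx^i$ below $b'+2\epsilon$. Thus $b=b'$, which proves the second assertion.

For the third, pass to a subsequence with fixed $i$ and $x_h\rightharpoonup x$. Then $\mathcal R_hx_h\rightharpoonup x$, so $x\in K^*$ and $J(x)\le c_{ii}$. By (18), $c_{ii}$ is the minimum of $J$ on the open set $K^*$. Hence $x$ is a local minimizer, and $J(x_h)\to J(x)$ gives strong convergence.

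*Step 4: the last assertion.* Let $x$ be the only minimizer of $J$ among the feasible points of a closed ball around $x$. By the convergence properties noted at the start, $J\ge J(x)+3\delta$ on the feasible part of its boundary for some $\delta\in(0,\frac12)$.

Let $x_h$ minimize $J_h$ on the component of $\{J_h<J(x)+2\delta\}$ containing $\mathcal I_hx$. Its depth is at least $2\delta-\epsilon$, so it is deep for small $h$. By Step 2, $\mathcal R_hx_h$ is joined to $x$ below $J(x)+3\delta$, so it lies in the ball. Since $J(\mathcal R_hx_h)<J(x)+2\epsilon$, every accumulation point of $x_h$ equals $x$. The third assertion now gives $x_h\to x$. $\square$

In Example 2.1, all $2^l$ discrete local minimizers satisfy the same stationarity conditions. The theorem separates them: those outside any fixed neighborhood of $(\frac12,0)$ and $(0,\frac12)$ have depth $O(\sqrt h)$.

## 8 Final remarks

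For analytic problems (OCP) with locally polyhedral constraints, we showed that a bounded set carries only finitely many local minimal values, although it may carry infinitely many stationary values. Under (A1)–(A3), depth separates the discrete approximations of true local minima from the minimizers created by the grid. This suggests combining methods such as those of [9] with steps that may increase the objective by a multiple of $\sqrt h$. Theorem 7.1 guarantees that escape paths exist, but it does not bound the effort of finding them.

Our constants come from compactness arguments and are not explicit, and we do not claim that the order $\sqrt h$ is optimal. The heat equation is covered only after a fixed discretization in space. We have not shown that the bounds stay uniform as the spatial mesh is refined. Lagrangians which are not quadratic in $\dot x$, and nonlinear constraints which are not locally polyhedral, also remain open.

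## References

1. Albrecht, F., Berg, I.D.: Geodesics in Euclidean space with analytic obstacles. Proc. Am. Math. Soc. **113**, 201–207 (1991)
2. Ballard, P.: The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch. Ration. Mech. Anal. **154**, 199–274 (2000)
3. Braides, A.: Local Minimization, Variational Evolution and Γ-Convergence. Springer, Cham (2014)
4. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
5. Clason, C., Deng, Y., Mehlitz, P., Prüfert, U.: Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method. Optim. Methods Softw. **35**, 142–170 (2020)
6. Clason, C., Rund, A., Kunisch, K.: Nonconvex penalization of switching control of partial differential equations. Syst. Control Lett. **106**, 1–8 (2017)
7. Cohen-Steiner, D., Edelsbrunner, H., Harer, J.: Stability of persistence diagrams. Discrete Comput. Geom. **37**, 103–120 (2007)
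8. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
9. Kanzow, C., Mehlitz, P., Steck, D.: Relaxation schemes for mathematical programmes with switching constraints. Optim. Methods Softw. **36**, 1223–1258 (2021)
10. Kohn, R.V., Sternberg, P.: Local minimisers and singular perturbations. Proc. R. Soc. Edinb. Sect. A **111**, 69–84 (1989)
11. Lin, F.-H.: Gradient estimates and blow-up analysis for stationary harmonic maps. Ann. Math. **149**, 785–829 (1999)
12. Mehlitz, P.: Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. Math. Program. **181**, 149–186 (2020)
13. Shikhman, V.: Topological approach to mathematical programs with switching constraints. Set-Valued Var. Anal. **30**, 335–354 (2022)
14. Simon, L.: Schauder estimates by scaling. Calc. Var. Partial Differ. Equ. **5**, 391–407 (1997)
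15. Sussmann, H.J.: A bang-bang theorem with bounds on the number of switchings. SIAM J. Control Optim. **17**, 629–651 (1979)
16. Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. J. Differ. Equ. **43**, 399–418 (1982)
17. Weiss, G.S.: A homogeneity improvement approach to the obstacle problem. Invent. Math. **138**, 23–50 (1999)
18. Yang, C.: A triangulation of semi-algebraic sets concerning an analytical condition for shortest-length curves. arXiv:2011.14938 (2020)
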